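\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gcr}{\mathrm{gcr}}

\title{Graph Rigidity and the Limits of Interaction Selection\\
in Sparse Quadratic Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse quadratic discriminant analysis pools $K$ Gaussian classes to find the zeros shared by their precision matrices. We determine how large each class must be for such pooling to work at the parametric rate. The number of features and the class size $n\geq3$ are fixed, $K$ grows, the eigenvalues are bounded above and below, and the interactions lie in a given graph $H$. The answer is a count from rigidity theory: how many real values the sample covariance on an edge can take once the other sufficient statistics are fixed. If three values occur with positive probability, the edge has an exact unbiased test that detects group norms of order $K^{1/4}$, which is optimal. Otherwise every unbiased test has constant power, and every procedure loses a power of $\log K$. It follows that the smallest class size for selecting all interactions at the rate $K^{1/4}$ is the generic completion rank of $H$, or that number plus one.
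\end{abstract}

\section{Introduction}

Consider a classification problem with $p$ features and $K$ Gaussian classes, each with $n$ training observations. The interaction terms of the discriminant functions are the off-diagonal entries of the class precision matrices. Quadratic discriminant analysis (QDA) estimates each matrix on its own, and so requires $n>p$.

Le and Hastie \cite{LH} propose sparse quadratic discriminant analysis (SQDA) for smaller classes. As in the group graphical lasso \cite{DWW}, the $K$ coefficients of an interaction form a group, and the Euclidean norm of the group is penalized. Their two theorems concern connected components, or communities. One identifies the components of the fitted graph. The other recovers the true communities from pooled correlations, under a condition that cannot hold when $K$ is large relative to $n$. One would like to strengthen this in two ways: to recover the interactions inside a community, and to let many classes make up for few observations per class. We ask how far that is possible.

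Existing guarantees need large classes or similar classes. Ren et al.\ \cite{Ren} construct optimal tests for a group of coefficients, with and without knowledge of their signs, but require $n$ to grow faster than $K$. Tran et al.\ \cite{Tran} require $n$ to exceed three times the maximum degree. Zhang et al.\ \cite{Zhang} allow small $n$ when the precision matrices are random perturbations of a common matrix. With $n$ fixed and unrelated coefficients we have an incidental parameter problem \cite{NS}. A separate literature asks how many observations make the maximum likelihood estimate exist in one graphical model \cite{Buhl,Uhler,GS,BS,Bern}. It bounds that number by the \textit{generic completion rank} of the graph, which Gross and Sullivant \cite{GS} connect to the rigidity of bar frameworks. The bound can be far from tight \cite{BS}.

We give a necessary and sufficient condition, for every graph and every fixed $n\geq3$, for an interaction to be detectable at the parametric rate in $K$ when the eigenvalues are bounded. The data of a class form a framework of bars in $\R^{n-1}$. Remove the bar of the interaction under test, and count the distances at which its two ends can be placed. An interaction whose sign varies between classes needs three distances, and one of known sign needs two. With fewer, no unbiased test has any power and the minimax rate is strictly slower. This lower bound covers every procedure, including SQDA with any choice of penalty. We then show that the generic completion rank gives the resulting threshold on $n$ to within one observation.

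Several tools are borrowed. Completeness arguments for unbiased tests are classical \cite[Chapter 4]{LR}, and Lin et al.\ \cite{Lin} test a graphical model by moving one data column at a time while fixing the sufficient statistic. In panel data, Bonhomme \cite{Bon} constructs moment conditions free of incidental parameters, and Chamberlain \cite{Cham} shows that a parameter can be identified and yet carry zero information. Lower bounds built from mixtures and polynomial approximation follow \cite{LNS}.

Section \ref{sec:test} treats a single interaction and Section \ref{sec:select} treats the whole graph. Section \ref{sec:ex} computes the threshold for several families, and Section \ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{Testing a Shared Interaction}\label{sec:test}

Let $H$ be a graph on $\mathcal V=\{1,\ldots,p\}$ with at least one edge. Its edges are the candidate interactions; if nothing is known in advance, $H$ is complete. Class $k$ supplies $n$ observations from $N(\mu_k,\Sigma_k)$, and all observations are independent. Write $\Theta^{(k)}=\Sigma_k^{-1}$. The model $\mathcal P(H)$ allows arbitrary means and arbitrary positive definite $\Theta^{(k)}$ whose off-diagonal entries vanish outside $H$. For a fixed $M>1$, the submodel $\mathcal P_M(H)$ also requires all eigenvalues to lie in $[1/M,M]$. Positive constants $c,C$ may depend on $H$, $p$, $n$ and $M$, but never on $K$. Procedures may be randomized.

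Fix an edge $e=ij$ of $H$ and let $\theta_e=(\Theta^{(1)}_{ij},\ldots,\Theta^{(K)}_{ij})$. We test $\theta_e=0$ in two settings, indexed by $q$:
\begin{enumerate}
\item For $q=1$, all entries of $\theta_e$ are assumed nonnegative.
\item For $q=2$, their signs are unrestricted. This is the setting of SQDA.
\end{enumerate}
The signal is $\|\theta_e\|_q^q$. The \textit{detection boundary} $\Delta_q^*(K)$ is the infimum of those $\Delta$ for which some test of $\theta_e=0$ against $\|\theta_e\|_q^q\geq\Delta$ has worst-case type I and type II errors over $\mathcal P_M(H)$ summing to at most $1/2$. A test is \textit{unbiased} at level $\alpha$ if, on $\mathcal P(H)$, it rejects with probability at most $\alpha$ when $\theta_e=0$ and at least $\alpha$ at every alternative.

\subsection{Counting realizations}

Put $m=n-1$. An orthogonal transformation splits the data of a class into their mean and an independent $m\times p$ matrix $X$ with independent $N(0,\Sigma)$ rows. Let $z_1,\ldots,z_p\in\R^m$ be the columns of $X$, and define
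\begin{equation}
t(X)=\Bigl(\|z_u\|^2,\ u\in\mathcal V;\ \ \|z_u-z_v\|^2,\ uv\in H-e\Bigr)\in\R^N,
\qquad s(X)=z_i^Tz_j .
\end{equation}
Picture a bar from the origin to each $z_u$, and a bar along each edge other than $e$. Then $t$ lists the squared bar lengths. Given $t$, knowing $s$ is the same as knowing the distance from $z_i$ to $z_j$. Let
\[
R(X)=\{s(X'):X'\in\R^{m\times p},\ t(X')=t(X)\}.
\]
The \textit{realization number} $r_m(H,e)\in\{1,2,\ldots,\infty\}$ is the essential supremum of the cardinality of $R(X)$ under Lebesgue measure.

As an illustration, let $H$ be a cycle on $p$ vertices and let $n=3$. The vectors lie in a plane, and $t$ fixes their lengths and the unsigned angles $\alpha_1,\ldots,\alpha_{p-1}$ along the path $H-e$. The angle from $z_i$ to $z_j$ can be any of $\pm\alpha_1\pm\cdots\pm\alpha_{p-1}$. The cosine ignores an overall sign, so
\begin{equation}\label{eq:cycle}
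r_2(H,e)=2^{p-2}.
\end{equation}
A triangle has two values and a square has four. The next theorem puts them on opposite sides of a dichotomy.

\begin{thm}\label{thm1}
Let $n\geq3$, $q\in\{1,2\}$ and $r=r_{n-1}(H,e)$.
\begin{enumerate}
\item[(a)] Suppose $r>q$. For every $K$ and $\alpha\in(0,1)$ there is a test whose rejection probability on $\mathcal P(H)$ is exactly $\alpha$ at every null point and exceeds $\alpha$ at every alternative. For all large $K$,
\[
c\sqrt K\leq\Delta_q^*(K)\leq C\sqrt K .
\]
\item[(b)] Suppose $r\leq q$. For every $K$, every unbiased test has constant rejection probability. For all large $K$,
\[
\sqrt K\,(\log K)^{c}\leq\Delta_q^*(K)\leq C\sqrt K\,(\log K)^{q(p+4)/4}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix A.2.
\end{proof}

The framework need not be flexible for part (a) to apply. In the square with $n=3$ the four values are isolated, and they are enough. If $i$ and $j$ lie in different communities of $H-e$, one community can be rotated against the other, so $r=\infty$ for every $n\geq3$. The obstruction in part (b) therefore arises only inside communities.

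We can also say when a whole graph admits an exact goodness-of-fit test. A graph is \textit{globally rigid} in $\R^D$ if almost every placement of its vertices in $\R^D$ is determined up to congruence by its edge lengths \cite{GHT}.

\begin{cor}\label{cor1}
Let $n\geq3$, $K\geq1$, and let $G$ be a graph on $\mathcal V$. There is a test whose rejection probability is constant on $\mathcal P(G)$, but not constant over all nonsingular Gaussian models, if and only if $G$ is not globally rigid in $\R^{n-2}$.
\end{cor}
\begin{proof}
See Appendix A.4.
\end{proof}

Vill\'anyi \cite{Vil} proves that every $D(D+1)$-connected graph is globally rigid in $\R^D$. Hence no such test exists for an $(n-1)(n-2)$-connected graph, whatever the number of classes.

\section{Selecting the Graph}\label{sec:select}

\subsection{Main idea}

With $t$ held fixed, the likelihood of a class is proportional to $e^{-\theta s}$, where $\theta=\Theta_{ij}$. This function of $s$ is constant when $\theta=0$. It is decreasing when $\theta>0$, which can be seen from two points. It is strictly convex whenever $\theta\neq0$, which can be seen from three. A divided difference turns this into a statistic.

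\begin{lem}\label{lem:coin}
If $q\in\{1,2\}$ and $r_m(H,e)>q$, there is a function $T_e:\R^{m\times p}\to[-\frac14,\frac14]$ such that
\[
\E_\Theta T_e(X)=w(\Theta)\,\Theta_{ij}^{\,q}
\]
for every positive definite $\Theta$ supported on $H$, where $w$ is continuous and strictly positive.
\end{lem}

The lemma is proved in Appendix A.2. For $q=2$ it lets each class produce a coin that is fair if the interaction is absent from that class and favors heads otherwise. Algorithm \ref{alg} counts the heads. There $X_k$ is the matrix $X$ of class $k$, and $|H|$ is the number of edges.

\begin{algorithm}[h]
\caption{Selection by divided differences}\label{alg}
\begin{algorithmic}[1]
\STATE For each edge $e$ of $H$, take $T_e$ from Lemma \ref{lem:coin} with $q=2$.
\STATE For each edge $e$ and class $k$, toss a coin with heads probability $\frac12+T_e(X_k)$.
\STATE Keep $e$ if its number of heads exceeds $K/2+\sqrt{K\log(4|H|)}$.
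\end{algorithmic}
\end{algorithm}

If $s$ has only two possible values, then $s^2=a(t)s+b(t)$ for some functions $a$ and $b$. Small coefficients of random sign show up in the likelihood only through $s^2$. The lower bound cancels this term by correlating the signs slightly with the other entries of the precision matrix.

\subsection{The class size threshold}

Realization numbers may be hard to compute, but a rank calculation gives them in all dimensions except one. Say that $e$ is \textit{free} in dimension $m$ if, at a generic $X\in\R^{m\times p}$, the gradient of $s$ is outside the span of the gradients of the coordinates of $t$. Let $g(H,e)$ be the least such $m$. We have $2\leq g(H,e)\leq p$.

\begin{prop}\label{prop}
The edge $e$ is free and $r_m(H,e)=\infty$ for every $m\geq g(H,e)$. For $1\leq m\leq g(H,e)-2$ we have $r_m(H,e)=1$.
\end{prop}
\begin{proof}
See Appendix A.3.
\end{proof}

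Jord\'an \cite{Jor} shows that a graph rigid in $\R^{D+1}$ is globally rigid in $\R^D$. Garamv\"olgyi and Jord\'an \cite{GJ} conjecture the version for a single pair of vertices and prove it for $D\leq2$. The second half of Proposition \ref{prop} is that version for the frameworks used here. We prove it directly and make no claim of priority for it.

The generic completion rank $\gcr(H)$ is the least $m$ for which the functions $z_u^Tz_v$, with $u=v$ or $uv\in H$, have linearly independent gradients at a generic $X$. Define
\[
n^*(H)=\min\{n\geq3:\ r_{n-1}(H,e)\geq3\mbox{ for every edge }e\mbox{ of }H\}.
\]
Let $\rho^*(K)$ be the infimum of those $\rho$ for which some rule recovers $\{e:\theta_e\neq0\}$ with probability at least $3/4$ at every point of $\mathcal P_M(H)$ where each nonzero group has $\|\theta_e\|_2\geq\rho$.

\begin{thm}\label{thm2}
For every $H$,
\begin{equation}\label{eq:gcr}
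\gcr(H)\leq n^*(H)\leq\gcr(H)+1 .
\end{equation}
If $n\geq n^*(H)$, then $cK^{1/4}\leq\rho^*(K)\leq CK^{1/4}$ for all large $K$, and Algorithm \ref{alg} attains the upper bound. If $3\leq n<n^*(H)$, then for all large $K$,
\[
K^{1/4}(\log K)^c\leq\rho^*(K)\leq CK^{1/4}(\log K)^{(p+4)/4}.
\]
\end{thm}
\begin{proof}
See Appendix A.3.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Degeneracy and unknown graphs}

The degeneracy $\delta$ of $H$ is the largest minimum degree of a subgraph. It can be much smaller than the maximum degree. The following bounds are standard \cite{GS}:
\begin{equation}\label{eq:degen}
\delta/2+1\leq\gcr(H)\leq\delta+1 .
\end{equation}
For the first, a subgraph on $p'$ vertices with minimum degree $\delta$ contributes at least $p'(1+\delta/2)$ functions of $mp'$ variables. For the second, a linear relation among the gradients is a nonzero symmetric $\Omega$, supported on $H$ and the diagonal, with $X\Omega=0$. Some nonzero column of $\Omega$ has at most $\delta+1$ nonzero entries. This is impossible for generic vectors in $\R^{\delta+1}$.

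Thus $\delta/2+1\leq n^*(H)\leq\delta+2$, and a few features with many interactions do not force large classes. The same holds when no candidate graph is given.

\begin{cor}\label{cor2}
Suppose we know only that the shared graph has degeneracy at most $\delta$, where $1\leq\delta<p$, and that the eigenvalues lie in $[1/M,M]$. If $n\geq4\delta+1$, the graph can be recovered with probability $3/4$ whenever its nonzero groups have norm at least $CK^{1/4}$, with $C$ depending on $p$, $n$ and $M$. If $3\leq n\leq\delta+1$, no constant $C$ works for all $K$.
\end{cor}
\begin{proof}
See Appendix A.4.
\end{proof}

\subsection{Exact thresholds}

Table \ref{tab} shows that both values in (\ref{eq:gcr}) occur. Every planar graph has $\gcr(H)\leq4$ \cite{GS}, so five observations per class suffice for any planar $H$.

\begin{table}[h]
\caption{\label{tab}\textit{The smallest class size for selection at the rate $K^{1/4}$.}}
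\vspace{2mm}
\centering
\begin{tabular}{lcc}
\hline
Candidate graph $H$ & $\gcr(H)$ & $n^*(H)$\\
\hline
Chordal, largest clique of size $\omega$ & $\omega$ & $\omega+1$\\
Cycle of length at least 4 & 3 & 3\\
Square lattice, at least $2\times3$ & 3 & 4\\
Complete bipartite on $d+d$ vertices, $d\geq3$ & $d$ & $d+1$\\
\hline
\end{tabular}
\end{table}

\subsubsection*{Example 1: Chordal graphs}

The degeneracy is $\omega-1$, so $n^*\leq\omega+1$. This settles $\omega=2$. If $\omega\geq3$ and $m=\omega-1$, the Gram determinant of a largest clique vanishes. For an edge of that clique this is a quadratic equation in $s$ whose coefficients are functions of $t$. The leading coefficient is minus the Gram determinant of the other $\omega-2$ vectors, which is almost surely nonzero. Hence $r_m\leq2$ and $n^*=\omega+1$.

In particular the complete graph needs $n\geq p+1$, the same as unregularized QDA. At the other extreme, take two adjacent features with $d$ common neighbors and no other edges. A partial correlation test of their edge must regress out all $d$ neighbors, which leaves no residual unless $n\geq d+2$. Yet $n^*=4$ for every $d\geq1$.

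\subsubsection*{Example 2: Cycles and lattices}

For a cycle of length at least four, (\ref{eq:cycle}) gives $n^*=3$. The count is finite, so $\gcr=3$ by Proposition \ref{prop} and (\ref{eq:degen}). At $n=3$ the maximum likelihood estimate of a class fails to exist with positive probability \cite{Buhl}, but selection already has the optimal rate.

A pixel lattice has degeneracy two, so $n^*\leq4$. Some edge is a chord of a six-cycle. When $m=2$, the signed angles around that cycle must sum to a multiple of $2\pi$. Almost surely this fails if some but not all of their signs are reversed. So the chord has $r_2=1$, and $n^*=4$.

\subsubsection*{Example 3: Complete bipartite graphs}

Write $X=(A,B)$ for the two sides. If $m=d-1$, then $\det(A^TB)=0$. This equation is linear in $s$, and the coefficient is a minor that is almost surely nonzero. So $r_m=1$ and $n^*\geq d+1$.

If $m=d$, a relation $X\Omega=0$ reads $AD_1+BW^T=0$ and $AW+BD_2=0$, with $D_1,D_2$ diagonal. It implies $AD_1A^T=BD_2B^T$. Since $2d\leq d(d+1)/2$, the matrices $z_uz_u^T$ are generically independent. Hence $D_1=D_2=0$, and then $W=0$. Thus $\gcr\leq d$ and $n^*=d+1$.

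For this graph the maximum likelihood estimate exists almost surely with $O(\sqrt d)$ observations \cite{BS}. There is therefore a wide range of $n$ in which every class can be fitted but no edge can be tested at the parametric rate.

\section{Conclusions}\label{sec:concl}

For fixed dimension and bounded eigenvalues, pooling Gaussian classes recovers their shared interactions at the parametric rate exactly when every edge has realization number at least three. The generic completion rank locates this threshold to within one observation per class.

Some questions remain. Below the threshold, the powers of $\log K$ in our two bounds do not match. We do not track how the constants depend on $p$, or claim that $T_e$ can be computed efficiently. Finally, we do not have a combinatorial rule that decides between the two values in (\ref{eq:gcr}).

\section*{A Proofs}

\subsection*{A.1 Preliminaries}

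Let $\E_0$ and $\|\cdot\|_{L^a}$ refer to a standard Gaussian $X$. The identity
\begin{equation}\label{eq:param}
\tfrac12\mathrm{tr}(\Theta X^TX)=\tfrac12\|X\|_F^2+\beta^Tt(X)+\theta s(X)
\end{equation}
defines an affine bijection $(\beta,\theta)\mapsto\Theta(\beta,\theta)$ onto the symmetric matrices supported on $H$ and the diagonal. Here $\theta=\Theta_{ij}$ and $\Theta(0,0)=I$. Note that $\|X\|_F^2$ is a linear function of $t$. In particular the fibers of $t$ are compact and $Y=t(\R^{m\times p})$ is closed.

We use the following facts about semialgebraic sets \cite{BCR}.
\begin{enumerate}
\item[(S1)] Sets and functions defined from polynomial inequalities with quantifiers are semialgebraic. In particular $Y$ is; let $\kappa$ be its dimension.
\item[(S2)] A semialgebraic set has the same dimension as its Zariski closure.
\item[(S3)] For a semialgebraic function $f$ on $Y$, there is a closed semialgebraic $Z\subset Y$ with $\dim Z<\kappa$ such that $Y\setminus Z$ is a smooth $\kappa$-dimensional submanifold on which $f$ is smooth.
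\item[(S4)] The critical values of a smooth semialgebraic map into a $\kappa$-dimensional manifold form a semialgebraic set of dimension less than $\kappa$.
\item[(S5)] A real semialgebraic function of $\tau\in(0,1)$ is $O(\tau^{-C})$ as $\tau\to0$, for some $C$.
\end{enumerate}
If $Z\subset Y$ is semialgebraic and $\dim Z<\kappa$, then (S2) gives a polynomial $P$ that vanishes on $Z$ but not on all of $Y$. Then $P\circ t$ is a nonzero polynomial, so $t^{-1}(Z)$ has measure zero.

Take $Z$ from (S3) with $f=0$. Call $y\in Y\setminus Z$ \textit{regular} if $dt$ has rank $\kappa$ at every point of $t^{-1}(y)$. By (S4) and the last paragraph, $t(X)$ is regular for almost every $X$.

\begin{lem}\label{lem:approx}
Let $f$ be a semialgebraic function on $Y$ with $\|f(t)\|_{L^8}<\infty$, and let $\eta>0$. There is a constant $C$ such that for all small $\varepsilon$ some finitely supported signed measure $\nu$ on $[0,\eta]^N$, of total variation at most $\exp(\varepsilon^{-C})$, satisfies
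\[
\Bigl\|f(t)-\int e^{-\beta^Tt}\,d\nu(\beta)\Bigr\|_{L^4}\leq C\varepsilon .
\]
\end{lem}

\begin{proof}
\textit{Step 1: a Lipschitz function of the bar lengths.} Take $Z$ from (S3) for this $f$, and $P$ as above. The set
\[
Y_\tau=\{y\in Y:|P(y)|\geq\tau,\ \|y\|_\infty\leq1/\tau\}
\]
is a compact subset of the manifold $Y\setminus Z$, so $f$ is Lipschitz on it. The best Lipschitz constant is a semialgebraic function of $\tau$, and is $O(\tau^{-C})$ by (S5). A polynomial of degree $l\geq1$ in a standard Gaussian vector has absolute value below $\tau$ with probability $O(\tau^{1/l})$ \cite{CW}. Hence, for some $c_0>0$ and all small $\tau$, we have $t(X)\notin Y_\tau$ with probability at most $\tau^{c_0}$.

Put $\Gamma=\tau^{-c_0/8}$ and clip $f$ to $[-\Gamma,\Gamma]$. On $Y_\tau$, regard the result as a function of the coordinatewise square root $\ell=\sqrt y$. This multiplies the Lipschitz constant by at most $2\tau^{-1/2}$. Extend it to the nonnegative orthant with the same bound and Lipschitz constant, and then to $\R^N$ by making it even in each coordinate. The extension $f_1$ satisfies
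\[
\|f(t)-f_1(\sqrt t)\|_{L^4}\leq\|f(t)\|_{L^8}^2/\Gamma+2\Gamma\tau^{c_0/4}\leq C\tau^{c_0/8}.
\]
Choose $\tau=\varepsilon^{8/c_0}$. Then $\Gamma=1/\varepsilon$ and $f_1$ has Lipschitz constant at most $\varepsilon^{-C}$.

\textit{Step 2: a polynomial in $t$.} Let $\psi$ be a Schwartz function with integral one, even in each coordinate, whose Fourier transform is supported in $[-1,1]^N$. Let $f_2$ be the convolution of $f_1$ with $\lambda^N\psi(\lambda\,\cdot)$. If $\lambda\geq1/\varepsilon$ is a large enough fixed power of $1/\varepsilon$, then $|f_2-f_1|\leq\varepsilon$ everywhere. Bernstein's inequality for band-limited functions bounds each partial derivative of $f_2$ of order $l$ by $C\Gamma\lambda^l$.

By evenness, the Taylor polynomial of $f_2$ at $0$ of order $2L-1$ has the form $Q(\ell_1^2,\ldots,\ell_N^2)$, with $\deg Q<L$. The absolute values of its coefficients sum to at most $C\Gamma e^{N\lambda}$. The remainder is at most $C\Gamma(\lambda\|\ell\|_1)^{2L}/(2L)!$. Now $\|\sqrt t\|_1\leq C\|X\|_F$, and $\|X\|_F^{2L}$ has $L^4$ norm at most $(CL)^L$. Therefore
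\[
\|f_2(\sqrt t)-Q(t)\|_{L^4}\leq C\Gamma\,(C_1\lambda^2/L)^L
\]
for a constant $C_1$. With $L=\lceil2C_1\lambda^2\rceil$ this is at most $\varepsilon$ for small $\varepsilon$.

\textit{Step 3: an exponential sum.} Let $\gamma=e^{-L^2}$ and $\tilde t_l=(1-e^{-\gamma t_l})/\gamma$. Then $0\leq\tilde t_l\leq t_l$ and $t_l-\tilde t_l\leq\gamma t_l^2$. Replacing $t$ by $\tilde t$ changes a monomial of degree less than $L$ by at most $\gamma L(1+\|t\|_\infty)^L$. So
\[
\|Q(t)-Q(\tilde t)\|_{L^4}\leq C\Gamma e^{N\lambda}\,\gamma L\,(CL)^{L}\leq\varepsilon .
\]
Expanding $Q(\tilde t)$ gives a combination of the functions $e^{-\beta^Tt}$ with $\beta\in[0,L\gamma]^N\subset[0,\eta]^N$. The absolute values of its coefficients sum to at most $C\Gamma e^{N\lambda}(2/\gamma)^L\leq\exp(2L^3)$, and $L$ is bounded by a power of $1/\varepsilon$.
\end{proof}

\subsection*{A.2 Proof of Theorem \ref{thm1}}

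\begin{proof}[Proof of Lemma \ref{lem:coin}]
Since $r_m>q$ and $t(X)$ is almost surely regular, some regular $y_0$ has $q+1$ preimages with distinct values of $s$. We match neighborhoods of these preimages, as is done in rigidity theory \cite{Con}. By the submersion theorem there are a chart $y(u)$ of $Y$ around $y_0$, a small closed box $U$ around the origin of $\R^\kappa\times\R^{mp-\kappa}$, and diffeomorphisms $\Phi_0,\ldots,\Phi_q$ from a neighborhood of $U$ onto neighborhoods of the preimages, such that
\begin{equation}\label{eq:charts}
t(\Phi_l(u,v))=y(u),\qquad l=0,\ldots,q.
\end{equation}
Shrink $U$ so that the functions $s_l=s\circ\Phi_l$ have disjoint ranges on it. Let $J_l$ be the absolute Jacobian determinant of $\Phi_l$. On the disjoint sets $\Phi_l(U)$ define
\[
T_e\circ\Phi_l=\frac{(-1)^q}{J_l\prod_{l'\neq l}(s_l-s_{l'})},
\]
and set $T_e=0$ elsewhere. This function is bounded. By (\ref{eq:param}) the density of $X$ has the form $D_\Theta(t)e^{-\theta s}$, with $D_\Theta(t)$ positive and jointly continuous. Changing variables,
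\[
\E_\Theta T_e=\int_U D_\Theta(y(u))\,(-1)^q\sum_{l=0}^q\frac{e^{-\theta s_l}}{\prod_{l'\neq l}(s_l-s_{l'})}\,du\,dv .
\]
The sum is the $q$th divided difference of $x\mapsto e^{-\theta x}$. By the Hermite--Genocchi formula it equals $(-\theta)^q/q!$ times the average of $\exp(-\theta\sum_l\lambda_ls_l)$ over $(\lambda_0,\ldots,\lambda_q)$ in the simplex. So $\E_\Theta T_e=\theta^qw(\Theta)$ with $w$ positive and continuous. Rescale so that $|T_e|\leq1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
\textit{The test in (a).} Toss a coin for class $k$ with heads probability $\frac12+T_e(X_k)$. Unconditionally the coins are independent, with heads probabilities
\[
\tfrac12+w(\Theta^{(k)})\,|\Theta^{(k)}_{ij}|^q\in[\tfrac12,\tfrac34].
\]
The randomized binomial test that rejects for many heads has size exactly $\alpha$ under the null. Its power is strictly increasing in each heads probability. On $\mathcal P_M(H)$ we have $w\geq c$ by compactness, so the expected number of heads is at least $K/2+c\|\theta_e\|_q^q$. Hoeffding's inequality gives $\Delta_q^*\leq C\sqrt K$.

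\medskip
\textit{Unbiased tests in (b).} First take one class, with sample mean $\bar x$. Let $t'$ and $s'$ be $t$ and $s$ evaluated on the uncentered $n\times p$ data. The model is an exponential family with statistics $(\bar x,t',s')$, and $V=(\bar x,t')$ is complete when $\theta=0$. The differences $t'-t$ and $s'-s$ are functions of $\bar x$. So, given $V$, the statistic $s'$ almost surely has at most $q$ possible values.

Let $f$ be a bounded statistic with mean zero under the null and nonnegative mean at every alternative. We claim that its mean is always zero. Conditional expectations below are under the standard Gaussian. Completeness gives $\E[f\mid V]=0$. If $q=2$, the integral of $f$ against the unnormalized density has a minimum at $\theta=0$ when the other natural parameters are held fixed. Its derivative in $\theta$ vanishes there, so $fs'$ has mean zero at every null point, and $\E[fs'\mid V]=0$. On a set of at most $q$ points, $e^{-\theta s'}$ agrees with a polynomial in $s'$ of degree less than $q$. Hence $\E[fe^{-\theta s'}\mid V]=0$, which proves the claim.

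Now let $\phi$ be an unbiased level $\alpha$ test on $K$ classes. By continuity its rejection probability is $\alpha$ under the null. Suppose it is $\alpha$ whenever classes $k,\ldots,K$ have $\Theta_{ij}=0$. Fix arbitrary parameters for the classes before $k$ and null parameters for those after $k$, and integrate $\phi-\alpha$ over their data. The claim applies to the resulting function of class $k$. So the rejection probability is $\alpha$ whenever classes $k+1,\ldots,K$ have $\Theta_{ij}=0$. By induction it is constant.

\medskip
\textit{The lower bounds.} Choose $\eta\leq1/8$ so that $\Theta(\beta,\theta)$ has eigenvalues in $[1/M,M]$ for $\beta\in[0,\eta]^N$ and $|\theta|\leq\eta$. We first find $\varepsilon\in(0,1]$, $\Lambda\geq1$ and functions
\[
A=\int e^{-\beta^Tt}d\nu_A,\qquad B=\int e^{-\beta^Tt}d\nu_B,
\]
with finitely supported signed measures on $[0,\eta]^N$ of total variation at most $\Lambda$, such that
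\begin{equation}\label{eq:resid}
\|s^q-As-B\|_{L^2}\leq C\varepsilon,\qquad\mbox{and }A=0\mbox{ if }q=1 .
\end{equation}
In case (a), take $A=B=0$ and $\varepsilon=\Lambda=1$.

In case (b), let $s_-(y)$ and $s_+(y)$ be the minimum and maximum of $s$ on $t^{-1}(y)$. They are semialgebraic, and $|s_\pm(t(X))|\leq\|X\|_F^2$. If $q=1$, then $s=s_+(t)$ almost surely. If $q=2$, then almost surely
\[
s^2=(s_-+s_+)\,s-s_-s_+ .
\]
Apply Lemma \ref{lem:approx} to $s_+$ when $q=1$, and to $s_-+s_+$ and $-s_-s_+$ when $q=2$. H\"older's inequality gives (\ref{eq:resid}). Take $\varepsilon=(\log K)^{-c_1}$, with $c_1>0$ so small that $\Lambda=\exp(\sqrt{\log K})$ is allowed.

In both cases define $h>0$ by $h^q=c_2/(\varepsilon\sqrt K)$, where $c_2$ is a small constant. For large $K$ we have $h\leq\eta$ and $h\Lambda\leq\varepsilon/100$. Split $A=A^+-A^-$ and $B=B^+-B^-$ according to the positive and negative parts of the measures. Since $\beta,t\geq0$, both $A^++A^-$ and $B^++B^-$ lie in $[0,\Lambda]$. For $q=1$ put
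\[
F_0=1+hB^-,\qquad F_1=e^{-hs}+hB^+ .
\]
For $q=2$ put
\begin{align*}
F_0&=1+\tfrac h2(A^++A^-)+\tfrac{h^2}2B^+,\\
F_1&=\cosh(hs)+\tfrac h2\bigl(A^+e^{-hs}+A^-e^{hs}\bigr)+\tfrac{h^2}2B^- .
\end{align*}
Taylor's formula gives
\[
\Bigl|F_1-F_0-\frac{(-h)^q}{q!}(s^q-As-B)\Bigr|\leq Ch^{q+1}\Lambda\,(1+s^4)e^{h|s|}.
\]
Since $\E_0e^{|s|/2}<\infty$, it follows that
\begin{equation}\label{eq:close}
\|F_1-F_0\|_{L^2}\leq Ch^q(\varepsilon+h\Lambda)\leq Cc_2/\sqrt K .
\end{equation}

Each $F_l$ is a positive combination of functions $e^{-\beta^Tt-\theta s}$. Let $Z_l=\E_0F_l$. By (\ref{eq:param}), $F_l/Z_l$ is the density, relative to the standard Gaussian, of a mixture $P_l$ under a prior $\Pi_l$ on precision matrices allowed in $\mathcal P_M(H)$. We have $1\leq F_0\leq2$, and $Z_1\geq1$ by Jensen's inequality. Under $\Pi_0$ we always have $\theta=0$. Under $\Pi_1$ we have $\theta=h$ (for $q=1$) or $\theta=\pm h$ (for $q=2$), except that $\theta=0$ with probability at most $h\Lambda\leq1/100$. Moreover
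\[
\chi^2(P_1,P_0)=\frac{Z_0^2}{Z_1^2}\mathrm{Var}_{P_0}\Bigl(\frac{F_1}{F_0}\Bigr)
\leq\frac{Z_0}{Z_1^2}\,\E_0\frac{(F_1-F_0)^2}{F_0}\leq\frac{Cc_2^2}{K},
\]
by (\ref{eq:close}).

Under hypothesis $l\in\{0,1\}$, draw $\lceil K/2\rceil$ precision matrices independently from $\Pi_l$. Give the other classes a fixed matrix with eigenvalues in $[1/M,M]$ that is nonzero on every edge of $H-e$ and zero on $e$. Given these matrices, draw $\mu_k\sim N(0,MI-\Sigma_k/n)$. The sample means are then $N(0,MI)$ and independent of all the $X_k$, under both hypotheses. So the $\chi^2$ divergence between the two laws of the full data is at most $\exp(Cc_2^2)-1$. For small $c_2$ their total variation distance is at most $0.1$.

Under hypothesis 1, Markov's inequality shows that with probability at least $0.98$ half or more of the random classes have $|\theta|=h$. In that event
\[
\|\theta_e\|_q^q\geq Kh^q/4=c_2\sqrt K/(4\varepsilon).
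\]
At this signal the two worst-case errors of any test sum to at least $0.88$. Both lower bounds follow, with $c<c_1$ in (b).

\medskip
\textit{The upper bound in (b).} We use a Fourier cutoff estimate of a second derivative of the density at the origin. For a row $x\sim N(0,\Sigma)$ of $X$, let
\[
W(x)=\int_{\|\xi\|\leq\lambda}\xi_i\xi_j\cos(\xi^Tx)\,d\xi,\qquad\lambda^2=4M\log K .
\]
Uniformly over $\mathcal P_M(H)$,
\[
\E W=\int_{\|\xi\|\leq\lambda}\xi_i\xi_je^{-\xi^T\Sigma\xi/2}d\xi=(2\pi)^{p/2}(\det\Theta)^{1/2}\,\Theta_{ij}+O(1/K).
\]
The density of $x$ is bounded, so Plancherel's theorem gives $\E W^2\leq C\lambda^{p+4}$. Multiply the values of $W$ on $q\leq m$ distinct rows of $X_k$, and sum over $k$. The sum has mean $O(1)$ under the null and at least $c\|\theta_e\|_q^q-O(1)$ in general. Its variance is at most $CK\lambda^{q(p+4)}$. By Chebyshev's inequality, any fixed error probabilities are attained once the signal exceeds a large multiple of $\sqrt K(\log K)^{q(p+4)/4}$.
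\end{proof}

\subsection*{A.3 Proofs of Proposition \ref{prop} and Theorem \ref{thm2}}

\begin{proof}[Proof of Proposition \ref{prop}]
Over a regular value, the fiber of $t$ is a compact manifold with tangent space $\ker dt$. If $e$ is free, then for almost every $X$ the form $ds$ is nonzero on this tangent space at $X$, so $R(X)$ is infinite. If $e$ is not free, then $d(t,s)$ has rank $\kappa$ generically, and hence rank at most $\kappa$ everywhere. So $s$ is locally constant on every regular fiber, and $R(X)$ is almost surely finite.

It remains to show that $r_m\geq2$ makes $e$ free in dimension $m+1$. Both assertions follow from this, the first by induction on $m$.

Suppose $r_m\geq2$. By (\ref{eq:charts}) with $q=1$, the map $\sigma=\Phi_1\circ\Phi_0^{-1}$ is smooth on a nonempty open set, preserves $t$, and changes $s$ at every point. Restrict $\sigma$ to a sphere centered at the origin that meets this set, and extend it by $\sigma(aX)=a\sigma(X)$ for $a>0$. Since $t$ and $s$ are quadratic, the new map has the same properties on an open cone. The function $D=s\circ\sigma-s$ is nonzero there and homogeneous of degree two. By Euler's identity its gradient is nonzero. After relabeling the rows, its gradient $\nabla_1D$ in the first row is nonzero on some open set.

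Take $X$ in that set, with first row $x$, and append a row $v\in\R^p$. Let $X_\varphi$ be $X$ with first row $x\cos\varphi+v\sin\varphi$, and let $v_\varphi=-x\sin\varphi+v\cos\varphi$. Both $t$ and $s$ are sums over rows and are unchanged by rotations of the rows. So for small $\varphi$,
\[
t\begin{pmatrix}\sigma(X_\varphi)\\ v_\varphi\end{pmatrix}=t\begin{pmatrix}X\\ v\end{pmatrix},
\qquad
s\begin{pmatrix}\sigma(X_\varphi)\\ v_\varphi\end{pmatrix}=s\begin{pmatrix}X\\ v\end{pmatrix}+D(X_\varphi).
\]
The derivative of $D(X_\varphi)$ at $\varphi=0$ is $\langle\nabla_1D(X),v\rangle$, which is nonzero for a nonempty open set of $(X,v)$. On that open set of $(m+1)\times p$ matrices, $R$ is infinite. By the first paragraph, $e$ is free in dimension $m+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The gradients of the functions $\|z_u\|^2$ are generically independent. So the gradients in the definition of $\gcr(H)$ are independent exactly when every edge is free, and $\gcr(H)=\max_eg(H,e)\geq2$. By Proposition \ref{prop}, all realization numbers are infinite if $n\geq\gcr(H)+1$, and one of them equals 1 if $n\leq\gcr(H)-1$. This proves (\ref{eq:gcr}). The proposition also shows that $r_m$ is nondecreasing in $m$.

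If $n\geq n^*(H)$, then Lemma \ref{lem:coin} applies to every edge with $q=2$. An absent edge has $K/2$ expected heads. An edge with $\|\theta_e\|_2\geq CK^{1/4}$ has at least $K/2+3\sqrt{K\log(4|H|)}$, for large $C$. By Hoeffding's inequality, Algorithm \ref{alg} errs on a given edge with probability at most $(4|H|)^{-2}$, and a union bound gives the upper bound. For $n<n^*(H)$, apply the last test of Appendix A.2 to each edge, with error probabilities $1/(4|H|)$. That test does not depend on the realization number.

For the lower bounds use the two hypotheses of Appendix A.2 with $q=2$, choosing an edge with $r_{n-1}\leq2$ if $n<n^*(H)$. The fixed classes give every other edge a group norm of at least $c\sqrt K$. For large $K$ this exceeds $\rho=(Kh^2/4)^{1/2}$. A rule that succeeds at this $\rho$ would tell the two hypotheses apart with total error at most $0.25+0.25+0.02$. That contradicts the bound $0.1$ on their total variation distance.
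\end{proof}

\subsection*{A.4 Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor1}]
The cone over $G$ adds one vertex adjacent to all others. By \cite{ConW}, $G$ is globally rigid in $\R^{m-1}$ if and only if its cone is globally rigid in $\R^m$. Placing the new vertex at the origin shows that this holds exactly when $r_m(G+e,e)=1$ for every non-edge $e$.

In that case the sample means, together with the sample covariances on $G$ and the diagonal, almost surely determine the full sample covariance matrices. These statistics are then sufficient for the unrestricted model, and they are complete for $\mathcal P(G)$. A test with rejection probability $\alpha$ throughout $\mathcal P(G)$ has conditional mean $\alpha$ given them, and so rejects with probability $\alpha$ everywhere. Otherwise some non-edge has $r_m(G+e,e)\geq2$, and Theorem \ref{thm1}(a) with $H=G+e$ and $q=1$ supplies the test.
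\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Let $G$ and $G'$ have degeneracy at most $\delta$. A subgraph of $G\cup G'$ on $p'$ vertices has fewer than $2\delta p'$ edges. So $G\cup G'$ has degeneracy at most $4\delta-1$, and $n^*(G\cup G')\leq4\delta+1$ whenever it has an edge.

For every such ordered pair and every $e\in G'\setminus G$, run the coin test for $e$ with candidate graph $G\cup G'$. Accept $G$ if none of the tests for the pairs $(G,G')$ rejects. Let $G^*$ be the true graph. All tests for the pairs $(G^*,G')$ have a true null. If $G\not\supseteq G^*$, the pair $(G,G^*)$ has a test whose model is correct and whose signal is at least $C^2\sqrt K$. The number of tests does not depend on $K$. So with a small level and a large $C$, with probability at least $3/4$ we accept $G^*$ and accept only graphs that contain it. Return the intersection of the accepted graphs.

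For the second assertion, apply Theorem \ref{thm2} and Example 1 to a clique on $\delta+1$ vertices together with isolated vertices. All its subgraphs have degeneracy at most $\delta$, and its threshold is $\delta+2$.
\end{proof}

\end{document}
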